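Claude

*Autonomous unpublished manuscript*

Running Head: HOW MUCH DATA DOES SIMPLICITY NEED?

# How much data does simplicity need?

## Weighted two-part MDL keeps pace with every computable log-loss learner on independent sentences

**Abstract**

The simplicity principle has been used to estimate how much input a child needs to acquire a grammatical restriction. Such estimates bear on innateness only if no other learner could manage with far less. We prove a guarantee of this kind for independently sampled sentences and two-part minimum description length (MDL), with grammars measured by Kolmogorov complexity and weighted by any factor λ > 1. Suppose that some computable learner, with high probability, reaches Kullback–Leibler error ε on a language from *n* sentences. Then for every *c* > λ, MDL reaches Bhattacharyya error O(ε) on that language from *cn* sentences, apart from a term of order (rival's program length + logarithm of corpus size)/*n*. The language may be any probability distribution. The factor λ cannot be lowered, the result fails at λ = 1 for some universal machine, and the rival's error cannot be measured by Bhattacharyya distance instead. We also show that a refined ratio of grammar cost to savings bounds the data needed by every computable learner, and that MDL attains this bound for restrictions up to a logarithmic factor.

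**Introduction**

A child who hears *I'm gonna leave* must somehow discover that *I'm gonna the store* is not English. The simplicity principle offers an account of how. Stating the restriction lengthens the grammar but shortens the description of the input, and after enough input the restriction pays for itself. Hsu and Chater (2010) made this quantitative by dividing the added grammar length by the savings per occurrence. Hsu, Chater and Vitányi (2011) found that the resulting estimates, which range from a few years to thousands of years, correlate with adult grammaticality judgments. They also asked how many sentences a general learning algorithm requires.¹

A small estimate shows that a restriction can be learned. A large estimate shows only that one method is slow, and leaves open that a learner using analogy, a neural network, or something not yet invented would be fast. To draw conclusions about the poverty of the stimulus, we need to know that simplicity does not waste data.

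Existing guarantees address a different question. The theory of ideal learning bounds total prediction error by the complexity of the whole language (Solomonoff, 1978; Chater & Vitányi, 2007). For two-part codes, Barron and Cover (1991) bound the error after *N* sentences by the best available sum of approximation error and grammar length divided by *N*. Zhang (2006) sharpens this under conditions on the local geometry of the code. These bounds do not compare MDL with arbitrary rival learners, and MDL with familiar codes is known to lag behind other methods (van Erven, Grünwald & de Rooij, 2012). Converses to Occam's razor construct a compression algorithm from a given learner of a concept class (Board & Pitt, 1992; Li, Tromp & Vitányi, 2003). A universally competitive learner can also be built by trying programs on held-out data (Nakkiran, 2021). Neither construction tells us how well we do by simply choosing the shortest description.

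Here we answer that question for independently sampled sentences. First, we show that MDL with a universal code, and slightly more weight on the grammar than on the data, keeps pace with every computable learner that predicts the language well. Second, we identify a ratio of cost to savings that constrains all computable learners. Third, we show by counterexamples that three features of the first result cannot be removed. Formal statements and proofs are in the Appendix.

## Occam revisited: Simplicity at every sample size

By a *language* we mean any probability distribution $p$ over sentences, computable or not. A *grammar* $G$ is a program assigning probabilities to sentences, and $K(G)$ is its prefix Kolmogorov complexity. Given a corpus $x$ of $N$ independent sentences, MDL with weight $\lambda$ selects a grammar $\hat G$ minimizing

$$\lambda K(G)-\log G(x).$$

Logarithms are to base 2. Weights above 1 were already used by Barron and Cover (1991). As in their work, two measures of error appear:

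$$D(p\|G)=\sum_z p(z)\log\frac{p(z)}{G(z)},\qquad d(p,G)=-\log\sum_z\sqrt{p(z)G(z)}.$$

The Kullback–Leibler divergence $D$, or excess log loss, is the number of bits per sentence that $G$ wastes. The Bhattacharyya distance $d$ is weaker, but it controls both kinds of grammatical error. The probability that $G$ produces a sentence outside the language is at most $2d$, and so is the probability that the language produces a sentence which $G$ forbids.

Our main result is the *Simplicity Optimality Theorem* (Theorem 1). Fix $1<\lambda<c$ and a small failure probability. Suppose that a computable learner $A$, given $n$ sentences from $p$, outputs a grammar with $D\le\varepsilon$ except with that probability. Then from any $N\ge cn$ sentences, with high probability, MDL selects a grammar with

$$d(p,\hat G)=O\!\left(\varepsilon+\frac{K(A)+\log b}{N}\right),$$

where $b$ is the size of the corpus in bits. Both $\lambda$ and $c$ may be arbitrarily close to 1, at the price of larger constants in the error and the failure probability.

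Three aspects of this guarantee go beyond the earlier bounds. (1) It holds language by language. The rival may be tailored to $p$ and useless elsewhere, and its innate knowledge enters only through the additive term $K(A)/N$. (2) It concerns the single grammar held at a given time, and not an average over the learner's history. (3) The complexity of the language does not appear.

For example, consider a language of $v$ equally likely, jointly incompressible sentences of $\ell$ bits each. The Barron–Cover bound is informative only when $N$ is of order $v\ell$. A learner that memorizes is exactly right after $O(v\log v)$ sentences, so our theorem shows that $O(v\log v+\log \ell)$ sentences give MDL any fixed accuracy.

The proof considers what would happen if $A$ learned from a speaker of some candidate grammar $G$. If $A$ would often end up with a grammar that is good for $p$, then good grammars are cheap to describe, because they can be reached from $G$ by simulation. If $A$ would rarely do so, then $G$ fits the real corpus badly, because the real corpus is full of samples on which $A$ succeeds. Once $N$ exceeds $\lambda n$, the second effect outweighs the cost of the simulation.

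Kolmogorov complexity is not computable, but the result has a computable version (Theorem 2). For any effective list of deterministic learners that always return a grammar, a suitably time-bounded MDL has the same guarantee against every learner on the list, given a bound on corpus size.

Several questions remain. We do not treat dependent sentences or exact identification, and the time bound just mentioned is far from practical. Our results also concern a universal code. They do not certify estimates made with a particular hand-built code, which may overlook shorter descriptions.

## A general law for quantifying learnability

*Cost, savings and rival grammars*

Many grammars may describe a language about equally well, so we pool their weights. Define the cost of describing $p$ to within $r$ bits per sentence as

$$\kappa(r)=-\log\sum_{G:\,D(p\|G)\le r}2^{-K(G)}.$$

Moving from accuracy $r$ to accuracy $\varepsilon$ costs $\kappa(\varepsilon)-\kappa(r)$ bits and saves at most $r$ bits per sentence. Allowing $a$ bits of innate knowledge, put

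$$N^*(\varepsilon,a)=\max\left\{1,\ \sup_{r>0}\frac{\kappa(\varepsilon)-\kappa(r)-a}{r}\right\}.$$

This is the ratio of cost to savings, taken against the most troublesome level of rival grammar.

The *Learnability Theorem* (Theorem 3) has two parts. First, a computable learner $A$ that reaches $D\le\varepsilon$ with probability $1-\delta$ from $n$ independent sentences must have $n\ge(1-\delta)N^*$, where $a=K(A)+O(\log 2n)$.

Second, suppose that $p$ arises from an over-general grammar $q$ by forbidding some sentences, with savings of $s\le1$ bits per sentence, and that $\varepsilon\le s/2$. Then weighted MDL reaches $d=O(\varepsilon)$ from $O(N^*\log(s/\varepsilon))$ sentences, apart from a term of order $(a+K(q)+\log b)/N$. When the goal is to remove a fixed share of the overgeneralization, the two sample sizes differ by a constant factor. This is a counterpart, for individual languages, of entropy bounds for statistical families (Haussler & Opper, 1997; Yang & Barron, 1999).

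*A numerical illustration*

Ignore $a$, and suppose that a restriction saves 0.1 bits per sentence and raises the pooled cost by 100 bits. Comparing only the old and new grammars suggests 1,000 sentences. Now suppose that a rough version of the restriction is 60 bits cheaper than the accurate one and wastes only 0.01 bits per sentence. Then $N^*$ is at least 6,000. A nearly correct rule can thus be a greater obstacle than the unrestricted rule.

*Learning across generations*

The simulation in our proof is one step of cultural transmission, in which a grammar produces data and a learner turns the data into a new grammar. Griffiths and Kalish (2007) showed that, for Bayesian learners who sample from their posterior, the prior is a stationary distribution of this process. For other learners the relation between bias and outcome is less direct (Kirby, Dowman & Griffiths, 2007).

The *Transmission Theorem* (Theorem 5) gives a converse. Take any learner, computable or not, that hears $n$ independent sentences, and use a stationary distribution of its transmission process as a Bayesian prior. On every language at finite divergence from some grammar in that prior, the Bayesian's expected excess log loss, averaged over sentences $n+1$ to $N$, is at most $N/(N-n)$ times that of the original learner.

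## Testing the limits of the result

Theorem 4 tests three features of the main theorem.

*The factor λ.* There are restrictions that a simple learner finds exactly from $n$ sentences, while weighted MDL is still wrong after $cn$ sentences, for any given $c$ with $1\le c<\lambda$.

*Equal weights.* The usual formulation of MDL has $\lambda=1$. For some universal machine, this rule invents a restriction that forbids half of a very simple language, and it does so at every corpus length for a suitable language. The spurious rule saves as many bits as it costs, so an arbitrary constant decides the matter. A guarantee that holds for every machine therefore cannot include $\lambda=1$. Zhang (2006) discusses related difficulties with equal weights.

*The rival's error.* If the rival is required only to make $d$ small, no constant multiple of its data suffices for MDL. Such a rival can decode the grammar from rare sentences that it never has to predict.

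## Summary and Conclusions

For independent sentences and a universal code, a weighted simplicity principle needs little more data than any computable learner that predicts the language well. Its error, measured by Bhattacharyya distance, is within a constant factor of the rival's excess log loss, apart from a charge for the rival's program and a logarithmic term. When this form of MDL remains far from a language, no short program can predict that language well from appreciably less input. Under these assumptions, a simplicity analysis can establish that the input is insufficient as well as that it is sufficient.

Footnotes

1. That paper also announced that all computable distributions can be identified in the limit. The claim was later restricted to effectively listed families (Vitányi & Chater, 2017; see Bienvenu, Monin & Shen, 2014; Barmpalias, Fang & Stephan, 2018). We do not use it.

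Reference List

Barmpalias, G., Fang, N., & Stephan, F. (2018). Equivalences between learning of data and probability distributions, and their applications. arXiv:1801.02566.

Barron, A. R., & Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory, 37,* 1034-1054.

Bienvenu, L., Monin, B., & Shen, A. (2014). Algorithmic identification of probabilities is hard. In *Algorithmic Learning Theory (ALT 2014).* Springer.

Board, R., & Pitt, L. (1992). On the necessity of Occam algorithms. *Theoretical Computer Science, 100,* 157-184.

Chater, N., & Vitányi, P. (2007). 'Ideal learning' of natural language: Positive results about learning from positive evidence. *Journal of Mathematical Psychology, 51,* 135-163.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability, 20,* 1893-1901.

Griffiths, T. L., & Kalish, M. L. (2007). Language evolution by iterated learning with Bayesian agents. *Cognitive Science, 31,* 441-480.

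Haussler, D., & Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics, 25,* 2451-2492.

Hsu, A., & Chater, N. (2010). The logical problem of language acquisition: A probabilistic perspective. *Cognitive Science, 34,* 972-1016.

Hsu, A., Chater, N., & Vitányi, P. (2011). The probabilistic analysis of language acquisition: Theoretical, computational, and experimental analysis. *Cognition, 120,* 380-390. arXiv:1006.3271.

Kirby, S., Dowman, M., & Griffiths, T. L. (2007). Innateness and culture in the evolution of language. *Proceedings of the National Academy of Sciences, 104,* 5241-5245.

Li, M., Tromp, J., & Vitányi, P. (2003). Sharpening Occam's razor. *Information Processing Letters, 85,* 267-274.

Li, M., & Vitányi, P. (2008). *An Introduction to Kolmogorov Complexity and Its Applications* (3rd ed.). New York: Springer.

Nakkiran, P. (2021). Turing-universal learners with optimal scaling laws. arXiv:2111.05321.

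Shamir, A. (1979). How to share a secret. *Communications of the ACM, 22,* 612-613.

Solomonoff, R. J. (1978). Complexity-based induction systems: Comparisons and convergence theorems. *IEEE Transactions on Information Theory, 24,* 422-432.

van Erven, T., Grünwald, P., & de Rooij, S. (2012). Catching up faster by switching sooner. *Journal of the Royal Statistical Society B, 74,* 361-417.

Vereshchagin, N., & Vitányi, P. (2004). Kolmogorov's structure functions and model selection. *IEEE Transactions on Information Theory, 50,* 3265-3290.

Vitányi, P., & Chater, N. (2017). Identification of probabilities. *Journal of Mathematical Psychology, 76,* 13-24.

Yang, Y., & Barron, A. R. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics, 27,* 1564-1599.

Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics, 34,* 2180-2210.

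# Appendix: Proofs of the Simplicity Optimality Theorem and Related Results

A *sentence* is a finite binary string. A *grammar* is the text of a program that halts on every sentence $z$ with a nonnegative rational value $G(z)$, where $\sum_zG(z)\le1$. When a probability distribution is needed, we give the missing mass to a dummy sentence of $p$-probability zero.

For a corpus $x=(x_1,\ldots,x_N)$ we write $G(x)=\prod_iG(x_i)$. For a set $E$ of corpora with a common number of sentences we write $G(E)=\sum_{x\in E}G(x)$, and likewise for $p$. The *size* of $x$ is $b=\sum_i(2|x_i|+1)$. This is the length of a uniquely decodable encoding, so at most $2^b$ corpora have size $b$.

Fix an optimal universal prefix machine, and put $m(G)=2^{-K(G)}$, so that $\sum_Gm(G)\le1$. We use the coding theorem (Li & Vitányi, 2008, Section 4.3): every lower semicomputable nonnegative function on strings with sum at most 1 is $O(2^{-K})$.

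A *computable learner* is a program, possibly tossing coins, that takes a corpus as input. If it does not return a grammar, it counts as having failed. Write

$$\sigma(x)=\min_G\{\lambda K(G)-\log G(x)\},$$

and let $\hat G$ be any minimizer. The grammar $G_0(z)=2^{-2|z|-1}$ shows that

$$\sigma(x)\le b+\lambda K(G_0),\tag{1}$$

so the minimum is attained. Throughout, $\beta=1/\lambda$ and $S=\{G:D(p\|G)\le\varepsilon\}$, so that $m(S)=2^{-\kappa(\varepsilon)}$. Unless stated otherwise, constants depend only on $\lambda$, $c$ and the universal machine.

THEOREM 1 (SIMPLICITY OPTIMALITY THEOREM) *Let $1<\lambda<c$. There is a constant $C$ with the following property. Let $p$ be any distribution on sentences, $A$ a computable learner, $n\ge1$, $\varepsilon\ge0$ and $0<\delta\le1/2$. Suppose that on $n$ independent sentences from $p$, $A$ returns a grammar in $S$ with probability at least $1-\delta$. Then for each $N\ge cn$, with probability at least $1-C\delta$ over $N$ independent sentences from $p$,*

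$$d(p,\hat G)\le C\left(\frac\varepsilon\delta+\frac{K(A)+\log(b/\delta)}{N}\right).$$

We need four lemmas. Let $T(G,G')$ be the probability that $A$ returns $G'$ on $n$ sentences from $G$. Samples containing the dummy sentence contribute nothing.

LEMMA 1 *For every grammar $G'$, we have $\sum_Gm(G)T(G,G')\le2^{K(A)+O(\log 2n)}\,m(G')$.*

PROOF. Given any program text, run it on all sentences in parallel, accepting its values as long as they are nonnegative rationals whose sum stays at most 1. This gives a lower semicomputable semiprobability, uniformly in the text, and it leaves grammars unchanged.

Extend the sum in the lemma to all texts in this way, and then sum over all $A$ and $n$ with weights $2^{-K(A)-K(n)}$. The result is a lower semicomputable function of $G'$ with sum at most 1. Apply the coding theorem. ●

The next lemma says that if many grammars fit a corpus, then a simple one does. The principle is due to Vereshchagin and Vitányi (2004). We prove the version we need.

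LEMMA 2 *Let $x$ have size $b$, and let $k,t\ge1$ be integers. If $m\{G:G(x)\ge2^{-t}\}\ge2^{-k}$, then some grammar $G$ has $G(x)\ge2^{-t}$ and $K(G)\le k+O(\log(b+k+t))$.*

PROOF. Given $b,k,t$, enumerate the descriptions $\pi$ whose output is a text that halts on all sentences of length at most $b$, with nonnegative rational values summing to at most 1. Each arrives with weight $\omega=2^{-|\pi|}$, and these weights total at most 1. Say that the text *fits* a corpus $x'$ of size $b$ if it gives $x'$ probability at least $2^{-t}$. This can be decided on arrival.

Put $\Lambda=(b+2)2^k$. For each corpus $x'$ of size $b$, keep a number $u_{x'}$, initially 1. We either *select* an arrival, setting $u_{x'}=0$ for each corpus it fits, or *skip* it, multiplying those numbers by $1+\Lambda\omega$. Define

$$\Psi=2^{-b}\sum_{x'}u_{x'}+\frac{\text{number selected}}{\Lambda}-\text{weight so far}.$$

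If $\Lambda\omega>1$ we select, which does not increase $\Psi$. Otherwise, imagine selecting with probability $\Lambda\omega/(1+\Lambda\omega)$. Each $u_{x'}$ would keep its expected value, and the second term of $\Psi$ would grow by at most $\omega$ in expectation. So one of the two choices does not increase $\Psi$. All quantities are rational, so we can compute such a choice, and we make it.

Thus $\Psi\le1$ at all times. It follows that at most $2\Lambda$ arrivals are selected, and that $u_x\le2^{b+1}$ always.

Suppose that no selected text fits $x$. Since $1+\Lambda\omega\ge2^{\Lambda\omega}$ when $\Lambda\omega\le1$, the limit of $u_x$ is at least $2^{\Lambda2^{-k}}=2^{b+2}$, a contradiction.

So some selected text fits $x$. Truncate it to return zero on sentences longer than $b$. The result is a grammar, specified by $b,k,t$ and a position among at most $2\Lambda$ selections. ●

LEMMA 3 *Let $\nu$ be a finite measure on $S$, and let $x$ consist of $N$ independent sentences from $p$. With probability at least $1-2\delta$, at least half of the mass of $\nu$ lies on grammars satisfying*

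$$-\log G(x)\le-\log p(x)+N\varepsilon/\delta+2.\tag{2}$$

*Consequently, if $S$ is nonempty, then with probability at least $1-2\delta$,*

$$\sigma(x)\le\lambda\kappa(\varepsilon)-\log p(x)+N\varepsilon/\delta+O(\log 2b).\tag{3}$$

PROOF. For $G\in S$, the variable

$$\ln\frac{p(x)}{G(x)}-1+\frac{G(x)}{p(x)}$$

is nonnegative and has mean at most $N\varepsilon\ln2$. When (2) fails, it exceeds $(N\varepsilon\ln2)/\delta$. So (2) fails with probability at most $\delta$. The expected fraction of $\nu$ on which (2) fails is therefore at most $\delta$, and Markov's inequality gives the first claim.

For (3), let $\nu$ be $m$ restricted to $S$. Take $k=\lceil\kappa(\varepsilon)\rceil+1$, and let $t$ be the right side of (2) rounded up. If $k+t\le b$, apply Lemma 2. Otherwise (3) follows from (1). ●

The last lemma is the central step. It charges each grammar for failing to produce the samples on which the rival succeeds.

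LEMMA 4 *Put $\alpha=2/(c+\lambda)$ and $\gamma=\min(\beta-\alpha,1-\beta)>0$. Let $E$ be a set of corpora of $n$ sentences with $p(E)\ge1-\delta$. Let $w$ be nonnegative weights on grammars with sum at most 1, and put $W=\sum_Gw(G)G(E)$. Let $x$ consist of $N\ge cn$ independent sentences from $p$. With probability $1-O(\delta)$, every $G$ with $w(G)G(x)>0$ satisfies*

$$2\gamma N\,d(p,G)\le-\log w(G)-\beta\log G(x)+\beta\log p(x)+\log(W/\delta)+c+1.\tag{4}$$

*If $W=0$, this means that there is no such $G$.*

PROOF. Arrange the first $M=\lceil cn\rceil$ sentences in a circle, and consider the $M$ windows of $n$ consecutive sentences. Each sentence on the circle lies in exactly $n$ windows. Let $F$ be the event that at least $n/\alpha$ windows belong to $E$.

If $F$ fails, more than a fraction $(c-\lambda)/(2c)$ of the windows lie outside $E$. By Markov's inequality,

$$p(F)\ge1-\frac{2c\delta}{c-\lambda}.$$

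We next bound $G(F)$. Finner's (1992) inequality states that if $g_1,\ldots,g_M$ are nonnegative functions of independent variables, and each variable is an argument of at most $n$ of them, then

$$\mathbb E\prod_ig_i^{1/n}\le\prod_i(\mathbb Eg_i)^{1/n}.$$

Put $\varphi=G(E)$, and suppose that $\varphi>0$. Let $g_i=1+1/\varphi$ if window $i$ belongs to $E$, and $g_i=1$ otherwise. Under $G$, each $g_i$ has mean 2. On $F$, the product on the left is at least $\varphi^{-1/\alpha}$. Since $M/n\le c+1$,

$$G(F)\le2^{c+1}\varphi^{1/\alpha}.\tag{5}$$

If $\varphi=0$ then $G(F)=0$, so (5) still holds.

Now write

$$G^\beta p^{1-\beta}=G^\alpha\,(\sqrt{pG})^{2\gamma}\,G^{\beta-\alpha-\gamma}\,p^{1-\beta-\gamma}.$$

The four exponents are nonnegative and sum to 1. Hölder's inequality and (5) give

$$\sum_{x\in F}G(x)^\beta p(x)^{1-\beta}\le G(F)^\alpha\,2^{-2\gamma Nd(p,G)}\le2^{c+1}G(E)\,2^{-2\gamma Nd(p,G)}.$$

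Grammars with $d(p,G)=\infty$ have $G(x)=0$ almost surely and may be omitted. Summing over the others,

$$\mathbb E_p\left[\mathbf 1_F\sum_Gw(G)\left(\frac{G(x)}{p(x)}\right)^\beta2^{2\gamma Nd(p,G)}\right]\le2^{c+1}W.$$

Except with probability $\delta$, the bracketed quantity is at most $2^{c+1}W/\delta$. On $F$, each term of the sum then obeys the same bound. Taking logarithms gives (4). ●

PROOF OF THEOREM 1. Let $E$ contain the corpora of $n$ sentences on which $A$ returns a member of $S$ with probability at least $1/2$. Then $p(E)\ge1-2\delta$, and $G(E)\le2T(G,S)$ for every $G$. Take $w=m$. By Lemma 1,

$$\log W\le-\kappa(\varepsilon)+K(A)+O(\log2n).\tag{6}$$

Apply Lemma 4, with $2\delta$ in place of $\delta$, and Lemma 3. Both conclusions hold with probability $1-O(\delta)$.

For $G=\hat G$, the first two terms on the right of (4) sum to $\beta\sigma(x)$. Substitute (3) and (6). The terms in $\kappa(\varepsilon)$ cancel, as do those in $\log p(x)$. Since $n\le b$, what remains is

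$$2\gamma N\,d(p,\hat G)\le\beta N\varepsilon/\delta+K(A)+O(\log(b/\delta)).$$

Dividing by $2\gamma N$ completes the proof. ●

We now bound the search time. Fix a bound $B$ on corpus size. Call a text *available at time $\tau$* if both of the following hold:

- It is produced within $\tau$ steps by a description of length at most $B+K(G_0)$.
- It halts within $\tau$ steps on every sentence of length at most $B$, with nonnegative rational values summing to at most 1.

For such a text $G$, let $K_\tau(G)$ be the length of its shortest such description. Let $\bar G$ be the grammar obtained by truncating $G$ to sentences of length at most $B$. *Time-bounded MDL* returns a $\bar G$ minimizing $\lambda K_\tau(G)-\log\bar G(x)$. Call the minimum $\sigma_\tau(x)$.

THEOREM 2 *Let $1<\lambda<c$, with $\lambda$ rational. Let $A_1,A_2,\ldots$ be a computable list of deterministic learners that return a grammar on every input. There is a computable function $\tau(B)$ with the following property. If $A_e$ satisfies the hypothesis of Theorem 1, then for each $N\ge cn$ and each $B$, time-bounded MDL with time $\tau(B)$ returns a grammar with*

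$$d=O\left(\frac\varepsilon\delta+\frac{\log(eB/\delta)}N\right),$$

*except with probability $O(\delta)+\Pr(b>B)$. The constants may also depend on the list.*

PROOF. Put $w_\tau(\bar G)=2^{-K_\tau(G)}$. For an integer $C_1\ge1$, consider the following requirements, over all corpora $x$ of size at most $B$, all positive integers $n,k,t\le B$, and all indices $e\le2^B$:

(a) $\sigma_\tau(x)\le B+C_1$.

(b) Let $Y$ be the set of corpora $y$ of $n$ sentences for which the grammar $A_e(y)$ gives $x$ probability at least $2^{-t}$. If $\sum w_\tau(\bar G)\bar G(Y)\ge2^{-k}$, then $\sigma_\tau(x)\le\lambda k+t+C_1\log(2eB)$.

There are finitely many requirements. Each is decidable, because there are finitely many available texts and each $\bar G$ has finite support.

For all large $\tau$, every true minimizer for a corpus of size at most $B$ is available with its shortest description, so $\sigma_\tau\le\sigma$. Also $w_\tau(\bar G)\le2^{O(\log2B)}m(\bar G)$. Hence (1) gives (a), and Lemmas 1 and 2 give (b), for a suitable fixed $C_1$.

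Let $\tau(B)$ be the first time at which all the requirements hold. This is computable. At that time (b) also holds when $k$, $t$ or $\log e$ exceeds $B$, because its conclusion then follows from (a).

We may assume $N\le B$, since otherwise $b>B$. Apply Lemma 4 with $w=w_{\tau(B)}$ and $E=\{y:A_e(y)\in S\}$. If $W=0$, that lemma and (a) show that $b\le B$ has probability $O(\delta)$, and we are done.

Otherwise, restrict the measure $\sum w(\bar G)\bar G(y)$ to $E$, and let $\nu$ be its image under $A_e$. This measure lies on $S$ and has mass $W$. The first part of Lemma 3 and (b) show that, except with probability $2\delta$, either $b>B$ or

$$\sigma_{\tau(B)}(x)\le-\lambda\log W-\log p(x)+N\varepsilon/\delta+O(\log(2eB)).$$

Substituting this in (4) gives the result. ●

THEOREM 3 (LEARNABILITY THEOREM) *Let sentences be sampled independently from $p$, and let $0<\delta\le1/2$.*

*(i) If a computable learner $A$ returns a member of $S$ from $n$ sentences with probability at least $1-\delta$, then $n\ge(1-\delta)N^*(\varepsilon,a)$, with $a=K(A)+O(\log2n)$.*

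*(ii) Let $q$ be a grammar of total mass 1, and let $p=q(\cdot\mid L)$, where $q(L)=2^{-s}$ and $0<2\varepsilon\le s\le1$. Let $\lambda>1$ and $a\ge0$. There is a constant $C$, depending only on $\lambda$ and the machine, such that if $N\ge CN^*(\varepsilon,a)\log(s/\varepsilon)$, then with probability at least $1-3\delta$,*

$$d(p,\hat G)\le C\left(\frac\varepsilon\delta+\frac{a+K(q)+\log(b/\delta)}N\right).$$

PROOF. (i) Let $D(p\|G)\le r$. The data-processing inequality, applied to the event that $A$ returns a member of $S$, gives

$$nr\ge(1-\delta)\log\frac1{T(G,S)}-1.$$

Thus $T(G,S)\ge2^{-(nr+1)/(1-\delta)}$. Sum over these $G$ with weights $m(G)$ and apply Lemma 1. For every $r>0$ we obtain

$$\kappa(\varepsilon)-\kappa(r)\le\frac{nr}{1-\delta}+K(A)+O(\log2n),$$

which is the claim.

(ii) Choose a power $\eta$ of $1/2$ with $\varepsilon/(2s)<\eta\le\varepsilon/s$. For any grammar $G$, put $\tilde G=(1-\eta)G+\eta q$. Then $p/\tilde G\le2/\eta$.

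For $0\le u\le V$ and $V\ge2$,

$$u\ln u-u+1\le O(\log V)\,(\sqrt u-1)^2.$$

Indeed, the quotient of $u\ln u-u+1$ by $(\sqrt u-1)^2$ extends continuously to $[0,\infty)$ and grows logarithmically. Apply this with $u=p/\tilde G$ and average under $\tilde G$, including the dummy sentence. Then use concavity of the square root and $\sum\sqrt{pq}=2^{-s/2}$. This gives

$$D(p\|\tilde G)\le O\!\left(\log\frac s\varepsilon\right)\left(1-\sum_z\sqrt{p(z)\tilde G(z)}\right)\le H\,\bigl(d(p,G)+\varepsilon\bigr),$$

where $H$ is a constant multiple of $\log(s/\varepsilon)$.

Put $\gamma=\min(\beta,1-\beta)$, and choose $C$ so that $\gamma N\ge2HN^*$. The map from $G$ to $\tilde G$ can be taken one-to-one on texts, and it raises complexity by at most $K(q)+O(\log2N)$. By the definition of $N^*$, for every $h>0$,

$$\log m\{G:d(p,G)\le h\}\le-\kappa(\varepsilon)+a+K(q)+O(\log2N)+\gamma N(h+\varepsilon)/2.$$

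Let $W'=\sum_Gm(G)2^{-\gamma Nd(p,G)}$. Sum over the shells $j-1\le\gamma Nd<j$ for $j\ge1$. Since $\sum_j2^{1-j}2^{j/2}$ converges,

$$\log W'\le-\kappa(\varepsilon)+a+K(q)+O(\log2N)+\gamma N\varepsilon/2.$$

Hölder's inequality, as in Lemma 4 with $\alpha=0$, gives $\mathbb E_p(G(x)/p(x))^\beta\le2^{-2\gamma Nd(p,G)}$. Hence

$$\sum_Gm(G)\left(\frac{G(x)}{p(x)}\right)^\beta2^{\gamma Nd(p,G)}$$

has mean at most $W'$. With probability at least $1-\delta$ we therefore have

$$\gamma N\,d(p,\hat G)\le\beta\sigma(x)+\beta\log p(x)+\log(W'/\delta).$$

Substituting (3) completes the proof. ●

Say that MDL *fails* if $d(p,\hat G)>1/100$. In the following examples the learner $A$ is a fixed program and the corpus size is polynomial in $N$. The additive term of Theorem 1 therefore tends to zero.

THEOREM 4

*(i) Let $1\le c<\lambda$. There is a sequence of languages and sample sizes $n\to\infty$ such that, with probability tending to 1, $A$ returns $p$ exactly from $n$ sentences while MDL fails on $\lceil cn\rceil$ sentences.*

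*(ii) Let $\lambda=1$. There is an optimal universal prefix machine with the following property. For every $N$ there is a language that $A$ returns exactly from one sentence, while MDL on $N$ sentences forbids half of the language with probability at least $0.99$.*

*(iii) Let $\lambda>1$ and $c\ge1$, and let $\eta\in(0,1/10]$ be rational. There is a sequence of languages and sample sizes $n\to\infty$ such that, with probability tending to 1, $A$ reaches $d\le\eta$ from $n$ sentences while MDL fails on $\lceil cn\rceil$ sentences.*

PROOF. For a nonzero $v\in\{0,1\}^\ell$, let $P_v$ be uniform on the vectors orthogonal to $v$ modulo 2. Distinct $P_v$ are at total variation distance $1/2$. Call a grammar *near* $v$ if its total variation distance from $P_v$ is below $1/4$. Each grammar is near at most one $v$. So, for uniformly random $v$,

$$\Pr(\text{some }G\text{ with }K(G)\le j\text{ is near }v)=O(2^{j-\ell}).\tag{7}$$

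Total variation distance is at most $\sqrt{1-2^{-2d}}$, which is below $0.12$ when $d\le1/100$. Thus, if $p$ is within $1/10$ of $P_v$ in total variation, MDL fails unless $\hat G$ is near $v$. In (i) and (iii) we choose the language at random, and averaging then supplies a fixed language.

(i) Take $p=P_v$, $n=\ell+\lceil\log\ell\rceil$ and $N=\lceil cn\rceil$. The learner returns the uniform distribution on the span of its sample. This equals $p$ except with probability at most $2^{\ell-1-n}\le1/\ell$.

Let $\xi(x)$ be the average of $P_v(x)$ over $v$. When $x$ spans a hyperplane, $\xi(x)=2^{-N(\ell-1)}/(2^\ell-1)$. By Markov's inequality, $\sum_Gm(G)G(x)\le\ell\,\xi(x)$ except with probability $1/\ell$. On these two events, every $G$ satisfies

$$K(G)-\log G(x)\ge N\ell-N+\ell-O(\log\ell).$$

By (7), with probability tending to 1, every grammar near $v$ has $K(G)\ge\ell-\log\ell$. Its weighted code length is then at least $N\ell-N+\lambda\ell-O(\log\ell)$. The uniform grammar on $\{0,1\}^\ell$ has weighted code length $N\ell+O(\log\ell)$. This is smaller for large $\ell$, because $N/\ell\to c<\lambda$.

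(ii) Let $p$ be uniform on $\{0,1\}^{N+1}$. The learner returns the uniform distribution on strings as long as its first sentence.

Start from an optimal machine $U$ and an integer $r\ge1$, and define a prefix machine $V$ with two kinds of input:

- On $1^r\pi$, it simulates $U(\pi)$.
- On $0\pi v$, where $U(\pi)=N$ and $v$ is a nonzero string of length $N+1$, it returns a text for $P_v$.

The first kind of input makes $V$ optimal. Any $N$ vectors in $\{0,1\}^{N+1}$ lie in a hyperplane. So some $P_v$ has two-part code length at most

$$1+K_U(N)+(N+1)+N^2=K_U(N)+N(N+1)+2.$$

Treating arbitrary texts as in Lemma 1, the coding theorem gives

$$\sum_G2^{-K_U(G)}\sum_{|z|=N+1}G(z)\le C_U2^{-K_U(N)},$$

where $C_U$ depends only on $U$. The left side bounds the mean of $\sum_G2^{-K_U(G)}G(x)/p(x)$. By Markov's inequality, with probability at least $0.99$, every $V$-description beginning with 1 has two-part code length at least

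$$r+K_U(N)+N(N+1)-\log(100C_U).$$

Take $r>2+\log(100C_U)$. On this event every minimizer is some $P_v$ on $\{0,1\}^{N+1}$, and so forbids half of the language.

(iii) We use Shamir's (1979) secret sharing. Fix an integer $k\ge2$ with $\theta=1-1/k>1/\lambda$. For large $M$, put

$$n=\lceil M^{1-1/k}\log M\rceil,\qquad N=\lceil cn\rceil,\qquad\ell=N^2.$$

Regard $\{0,1\}^\ell$ also as a field. Choose a random nonzero $v$, and then independent uniformly random polynomials $f_1,\ldots,f_M$ of degree below $k$ with $f_i(0)=v$.

With probability $1-\eta$, a sentence of $p$ is a vector drawn from $P_v$. Otherwise it is a triple $(i,u,f_i(u))$, where $i$ is uniform and $u$ is uniform and nonzero. Vectors and triples are encoded as distinct strings.

The expected number of indices occurring exactly $k$ times in $n$ sentences is asymptotic to $(\eta\log M)^k/k!$. The usual second-moment calculation for balls in boxes shows that such an index exists with probability tending to 1. The learner interpolates its polynomial and returns $P_v$, for which $d=-\frac12\log(1-\eta)\le\eta$.

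Let $F$ be the event that, in $N$ sentences, no index occurs more than $k$ times and no $u$ is repeated. Its complement has probability at most $N^{k+1}/M^k+N^2/(2^\ell-1)$, which tends to zero.

Let $q$ produce a uniform vector with probability $1-\eta$, and a uniform triple with nonzero $u$ otherwise. Then $K(q)=O(\log N)$, with a constant depending also on $\eta$.

Fix $v$ and a grammar $G$, and put $g_j=G(x_j)/q(x_j)$. Condition on the *labels* of all sentences, meaning their types and their pairs $(i,u)$. Averaging over the polynomials, sentences with different indices are independent of one another and of the vectors. On $F$, any $k-1$ values with the same index are also independent and uniform. For an index occurring $k$ times, Hölder's inequality therefore gives

$$\mathbb E\prod_jg_j^\theta=\mathbb E\prod_h\Big(\prod_{j\ne h}g_j\Big)^{1/k}\le\prod_j(\mathbb Eg_j)^\theta,$$

where the products run over those $k$ sentences and the expectations are conditional. For the other sentences, the same bound follows from independence and Jensen's inequality.

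The labels are independent. Moreover each $g_j$ has overall mean at most 2, because the distribution of one sentence given $v$ is at most $2q$. Hence

$$\mathbb E\left[\mathbf 1_F\,(G(x)/q(x))^\theta\right]\le2^N.$$

For $G$ to do at least as well as $q$, we need $G(x)/q(x)\ge2^{\lambda(K(G)-K(q))}$. By Markov's inequality and $\sum_Gm(G)\le1$, the probability that $F$ holds and some $G$ with $K(G)\ge\ell/2$ does so is at most

$$2^{N+O(\log N)-(\lambda\theta-1)\ell/2},$$

which tends to zero. By (7), with probability tending to 1, no grammar of smaller complexity is near $v$. So MDL fails. ●

THEOREM 5 (TRANSMISSION THEOREM) *Let $A$ be any possibly randomized map from corpora of $n$ sentences to a countable set of probability distributions, with transition probabilities $T$ as above. Let $w$ be a probability distribution on that set such that $\sum_Gw(G)T(G,G')\le2^aw(G')$ for all $G'$. Put $\xi(x)=\sum_Gw(G)G(x)$.*

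*Let sentences be sampled independently from $p$, where $D(p\|G)<\infty$ for some $G$ with $w(G)>0$. Let $\varepsilon=\mathbb E\,D(p\|A(y))$, for a sample $y$ of $n$ sentences. Then for every $N>n$,*

$$\frac1{N-n}\sum_{i=n}^{N-1}\mathbb E\,D\bigl(p\,\|\,\xi(\cdot\mid x_1,\ldots,x_i)\bigr)\le\frac{N\varepsilon+a}{N-n}.$$

A stationary distribution satisfies the hypothesis with $a=0$. Whether or not one exists, $w=\sum_{g\ge0}2^{-g-1}w_0T^g$ satisfies it with $a=1$, for any initial distribution $w_0$.

PROOF. Assume $\varepsilon<\infty$. Let $R(i)$ be the divergence of $\xi$ from $p$ on corpora of $i$ sentences, that is, $R(i)=\mathbb E_p\log(p(x)/\xi(x))$. This is finite by assumption. For a corpus $x$ of $N$ sentences, the hypothesis on $w$ gives

$$\xi(x)\ge2^{-a}\sum_y\xi(y)\,\mathbb E[A(y)(x)]\ge2^{-a}\,\mathbb E\left[\frac{\xi(y)}{p(y)}A(y)(x)\right].$$

The first expectation is over the randomness of $A$. The second is also over a sample $y$ of $n$ sentences from $p$, independent of $x$.

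Divide by $p(x)$, take logarithms, apply Jensen's inequality, and average over $x$. This yields

$$R(N)\le a+R(n)+N\varepsilon.$$

By the chain rule, $R(N)-R(n)$ is the sum in the theorem. ●
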